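\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{\bf{Theorem}}[section]
\newtheorem{prop}[theorem]{Proposition}

\title{\LARGE \bf
A Short Proof of the Distance Bound on the\\
Controllability of Networks with Multiple Leaders
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns consensus networks that have a fixed connected graph and positive edge weights, and that are steered through a set of leader nodes. Yaz{\i}c{\i}o\u{g}lu, Abbas and Egerstedt bounded the rank of the controllability matrix of such a network from below, using the distances from the nodes to the leaders. We prove their bound in a few lines. The controllable subspace contains a vector supported exactly on each ball around a leader, and the sequences that define the bound list balls each of which reaches a new node. The same vectors yield a second bound based on distances, which is never smaller and is larger for some networks.
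\end{abstract}

\section{Introduction}
Local averaging is a basic mechanism of coordination in multi-agent systems, with uses in flocking, formation control and sensor networks (e.g., \cite{Jadbabaie03,Olfati07}). Often an operator has access to only a few of the agents, the \textit{leaders}, and must reach the \textit{followers} through the network. One would then like to tell from the interaction graph how large the controllable subspace is.

Spectral conditions for controllability were given in \cite{Tanner04}, and obstructions from symmetries and equitable partitions were described in \cite{Rahmani09}. A lower bound in terms of distances was obtained for one leader in \cite{Zhang11}. Yaz{\i}c{\i}o\u{g}lu, Abbas and Egerstedt \cite{YAE12} found the bound for several leaders that is studied here, and extended it to weighted and directed graphs in \cite{YAE16}. Later work applied distances to target control \cite{Waarde17}, compared the bound with zero forcing \cite{YSAK20}, and gave faster algorithms for it \cite{Shabbir23}. See \cite{Survey26} for a recent survey.

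The proofs in \cite{YAE12,YAE16}, which are the simplest we know of, spend most of their effort on locating zero and non-zero entries in the powers of the Laplacian $L$. They expand each power as a signed sum of products of two non-commuting matrices, compare the zero patterns of these products with those of powers of the adjacency matrix, and count walks. In \cite{Waarde17}, the resulting property of the powers is taken as the definition of a class of matrices.

In this paper we dispense with these three steps. We use the powers of a non-negative matrix $cI-L$, in which nothing can cancel, so that each multiplication just enlarges a support by its neighbors. The shift is a standard device. It gives the Perron matrix of discrete-time consensus \cite{Olfati07}, and it is used in \cite[Sec.~1.3]{BH12} to bound the number of distinct Laplacian eigenvalues by means of the diameter. The closing triangularity argument is that of \cite{YAE12}. Our contribution is to combine the two, which we have not seen done for this bound.

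Section \ref{prelim} sets up the model. Section \ref{controllability} proves the bound and its tightness. Section \ref{sharpen}, on which the proof does not depend, sharpens the bound, and Section \ref{conclusion} closes the paper.

\section{Preliminaries}
\label{prelim}
Let $\mathcal{G}=(V,E)$ be a connected, simple, undirected graph on $V=\{1,\dots,n\}$. We write $\mathcal{N}_i$ for the set of neighbors of node $i$, and $w_{ij}>0$ for the weight of the edge $(i,j)$. The setting of \cite{YAE12} is the case in which all weights equal $1$. The Laplacian $L$ is defined by
\begin{equation}
[Lx]_i=\sum_{j\in\mathcal{N}_i}w_{ij}(x_i-x_j).
\end{equation}
The leaders are the nodes $1,\dots,m$, where $1\le m\le n$, and the state $x\in\mathbb{R}^n$ obeys
\begin{equation}
\label{sys}
\dot{x}=-Lx+Bu.
\end{equation}
Here $B=[\,b_1\;\cdots\;b_m\,]$, and $b_k$ is the $k^{th}$ standard unit vector. The controllable subspace is the range of
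\begin{equation}
\Gamma=\left[\,B\quad(-L)B\quad\cdots\quad(-L)^{n-1}B\,\right].
\end{equation}

The distance $d_{ik}$ is the number of edges on a shortest path from $i$ to $k$, so $d_{ik}\le n-1$. The \emph{distance vector} of node $i$ is $d_i=(d_{i1},\dots,d_{im})$. The \emph{ball} of radius $r$ around leader $k$ is
\begin{equation}
V_k(r)=\{i\in V\mid d_{ik}\le r\}.
\end{equation}

\section{Controllability of Leader-Follower Networks}
\label{controllability}
Fix a number $c$ larger than every diagonal entry of $L$ (for unit weights, $c=n$ will do), and put
\begin{equation}
P=cI-L.
\end{equation}
Row $i$ of $P$ is positive on $\{i\}\cup\mathcal{N}_i$ and zero elsewhere.

\begin{prop}
\label{balls}
For each leader $k$ and each $0\le r\le n-1$, the vector $P^rb_k$ lies in the range of $\Gamma$, is positive on $V_k(r)$, and is zero elsewhere.
\end{prop}
\begin{proof}
The vector is a linear combination of the columns $b_k,(-L)b_k,\dots,(-L)^rb_k$ of $\Gamma$. The claim about its entries is clear for $r=0$. If it holds for $r$, then $[P(P^rb_k)]_i$ is positive when $\{i\}\cup\mathcal{N}_i$ meets $V_k(r)$, that is, when $d_{ik}\le r+1$, and is zero otherwise.
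\end{proof}

The bound of \cite{YAE12} is stated for sequences $D=(d^1,\dots,d^N)$ of distance vectors that obey the following rule. In \cite{YAE16} they are called pseudo-monotonically increasing.

\textit{Rule:} Each position $p$ has a leader $k_p$ such that
\begin{equation}
\label{rule}
[d^q]_{k_p}>[d^p]_{k_p}\quad\mbox{for all } q>p.
\end{equation}
We write $|D^*|$ for the greatest length of such a sequence.

\textit{Example:} Take the hexagon with nodes $1,4,2,5,3,6$ in cyclic order and leaders $1,2,3$. Its distance vectors are
\begin{align*}
d_1&=(0,2,2), & d_2&=(2,0,2), & d_3&=(2,2,0),\\
d_4&=(1,1,3), & d_5&=(3,1,1), & d_6&=(1,3,1).
\end{align*}
The sequence $(d_1,\dots,d_5)$ obeys the rule with leaders $1,2,3,1,2$. The balls around these leaders that just reach the nodes $1,\dots,5$, respectively, are
$$
\{\mathbf{1}\},\quad\{\mathbf{2}\},\quad\{\mathbf{3}\},\quad\{1,\mathbf{4},6\},\quad\{2,4,\mathbf{5}\}.
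$$
Each bold node is absent from all earlier balls.

\begin{theorem}
\label{lbound}
\cite{YAE12,YAE16}
For the system (\ref{sys}) on a connected graph with positive weights and any number of leaders,
\begin{equation}
\operatorname{rank}(\Gamma)\ge|D^*|.
\end{equation}
\end{theorem}
\begin{proof}
Let $(d^1,\dots,d^N)$ obey the rule, let $i_p$ be a node with distance vector $d^p$, and let $r_p=[d^p]_{k_p}$. By (\ref{rule}), the ball $V_{k_p}(r_p)$ contains $i_p$ and no $i_q$ with $q>p$. By Proposition \ref{balls}, the vectors $z_p=P^{r_p}b_{k_p}$ lie in the range of $\Gamma$, and each $z_q$ is positive at $i_q$, where $z_1,\dots,z_{q-1}$ all vanish. Hence $z_1,\dots,z_N$ are linearly independent.
\end{proof}

The symmetry of $L$ was never used. Both proofs therefore apply word for word to strongly connected directed graphs, as in \cite[Remark 3.1]{YAE16}. In that case $\mathcal{N}_i$ is the set of nodes that influence $i$, and paths step from each node $i$ to a member of $\mathcal{N}_i$.

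The bound is tight. Given $1\le m<N\le n$, take the path $1,\dots,N-1$ and attach the nodes $N,\dots,n$ to node $N-1$ as leaves, with all weights equal to $1$. The sequence $(d_1,\dots,d_N)$ obeys the rule with every $k_p=1$. On the other hand, the $N$-dimensional subspace $\{x\mid x_N=\dots=x_n\}$ contains the columns of $B$ and is invariant under $L$, so it contains the range of $\Gamma$. Thus $\operatorname{rank}(\Gamma)=|D^*|=N$.

\section{Sharpening the Lower Bound}
\label{sharpen}
The proof above needs only the supports of the vectors $P^rb_k$. Their signs give more. For $X\subseteq V$, let $d(X,k)=\min_{i\in X}d_{ik}$, with $d(\emptyset,k)=\infty$. Call a set $T\subseteq V$ \emph{separated} if, for all disjoint $X,Y\subseteq T$ that are not both empty, some leader $k$ has $d(X,k)\ne d(Y,k)$. This property depends only on the distance vectors.

The next argument is the usual test for a sign pattern to force linear independence \cite{KLM84}, applied to balls. Distances to sets of nodes are also compared in \cite{HL18}, and sign patterns enter network controllability through zero forcing in \cite{Mousavi19}.

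\begin{theorem}
\label{signed}
For the system (\ref{sys}) on a connected graph with positive weights, every separated set $T$ satisfies $\operatorname{rank}(\Gamma)\ge|T|$.
\end{theorem}
\begin{proof}
Otherwise the rows of $\Gamma$ indexed by $T$ are dependent, so $y^\top\Gamma=0$ for some $y\ne0$ that vanishes outside $T$. Let $X$ and $Y$ be the sets on which $y$ is positive and negative, respectively. After replacing $y$ by $-y$ if necessary, there is a leader $k$ with $r:=d(X,k)<d(Y,k)$. The ball $V_k(r)$ meets $X$ and misses $Y$. By Proposition \ref{balls}, $y^\top P^rb_k>0$, although $P^rb_k$ lies in the range of $\Gamma$. This contradicts $y^\top\Gamma=0$.
\end{proof}

This bound is at least $|D^*|$ for the best choice of $T$. Indeed, the nodes $i_1,\dots,i_N$ of a sequence obeying the rule are distinct and form a separated set: if $i_p$ is the first of them in $X\cup Y$, then (\ref{rule}) gives $d(X,k_p)\ne d(Y,k_p)$.

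For the hexagon above, the improvement is strict. In every coordinate, the least entry among $d_4,d_5,d_6$ occurs twice. No sequence obeying the rule can contain all three, since the earliest would violate (\ref{rule}), and so $|D^*|=5$. However, $V$ is separated. If $X$ or $Y$ is empty, any leader will serve. If $X\cup Y$ contains a leader, that leader will serve. In the remaining case, one of the two sets is a single follower, and the leader opposite to it has distance $3$ from that set and distance $1$ from the other. Hence $\operatorname{rank}(\Gamma)=6$ for all positive weights. So while the bound $|D^*|$ is attained by some networks, the distance vectors of others certify a larger rank.

\section{Conclusion}
\label{conclusion}
For connected consensus networks with positive weights, we derived the distance bound of \cite{YAE12,YAE16} from one observation: every ball around a leader is the support of a non-negative controllable state. The same observation gave a bound in terms of separated sets, which can be strictly larger. We have not addressed how to find a largest separated set efficiently, which would be of use in leader selection.

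\end{document}
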